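# Minimax Prediction in Sparse Instrumental Variable Systems with Bounded Conditional Means, without Eigenvalue or Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Known rates for the two-step Lasso rest on a sparse reduced form and on restricted eigenvalue conditions in both steps. We replace the first step by sequential predictions that are calibrated against the instruments and against themselves. The endogenous regressors may solve a sparse simultaneous system that is unidentified and has a dense reduced form. We assume martingale difference errors, known bounds on their variances and on the conditional means, and polynomially bounded instruments and coefficients. Under exact sparsity, the squared prediction error is of order $\{s_2+Bs_1/(1-\rho)\}\log(d)/T$. Here $s_1$ and $s_2$ are the sparsity levels of the two steps, $B$ is the $\ell_1$-norm of the endogenous coefficients, $\rho<1$ bounds the absolute row sums of the feedback matrix, and $d$ bounds the number of variables and the sample size $T$. No eigenvalue or rank condition is needed, and $s_1,s_2,B,\rho$ may be unknown. The rate is minimax in sufficiently high dimensions when $s_1\ge2$ and $1\le B\le s_2$. Under a second-step restricted eigenvalue condition, we also obtain an $\ell_1$-rate free of $s_1$. Computation is exponential in general and polynomial for bounded sparsity levels.

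**Keywords:** endogeneity; optimal instruments; calibration; minimax rate; spatial weights matrix

**JEL classifications:** C26; C31; C55

## 1. Introduction

This article determines how accurately the conditional mean of an outcome can be estimated in a sparse model with many endogenous regressors and many instruments. Our starting point is Theorem 1 of Ahrens and Bhattacharjee [1]. With $s_1$ relevant instruments per regressor and $s_2$ relevant regressors, their two-step Lasso has prediction error of order

$$s_2^2\sqrt{s_1\log (d)/T},\tag{1.1}$$

where $d$ is the larger of the number of variables and the sample size $T$. For fixed $s_1$ and $s_2$, its $\ell_1$-error is of order $\sqrt{\log(d)/T}$. The theorem assumes independent errors, an approximately sparse reduced form, two restricted eigenvalue conditions and a rank condition.

Sharper bounds are available under similar assumptions. For Gaussian errors and coefficients of bounded $\ell_1$-norm, Lin *et al.* [2] obtain $\sqrt{s_1s_2\log(d)/T}$ for prediction and $s_2\sqrt{s_1\log(d)/T}$ for the $\ell_1$-error. Zhu [3] and Gold *et al.* [4] give related bounds which, like the first-step theory of Belloni *et al.* [5], use a sparse or nearly sparse reduced form. Gautier and Rose [6] and Belloni *et al.* [7] estimate the coefficients without a first step and reach the $\ell_1$-rate $s_2\sqrt{\log(d)/T}$ under sensitivity conditions. For a single regression, prediction requires no eigenvalue condition [8,9]. Applied to the reduced form of the outcome, such results give $\sqrt{s_1s_2\log(d)/T}$ if the first step is sparse, and $(\log(d)/T)^{1/4}$ if the reduced form is merely bounded in $\ell_1$-norm.

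A sparse reduced form is a restrictive assumption in the application that motivates [1], the spatial autoregressive model

$$y_{it}=\sum_{j\ne i}w_{ij}y_{jt}+\mathbf z_t'\boldsymbol\gamma_i+e_{it},\qquad i=1,\dots,n;\ t=1,\dots,T.\tag{1.2}$$

Effects travel along every path of the network, so a sparse weights matrix can have a dense reduced form [10]. Later work on large systems and unknown networks includes [10–13] and the screening procedure of Juodis *et al.* [14]. These papers target the coefficients and therefore impose identification conditions.

We show that prediction needs neither identification nor a sparse reduced form. Suppose that the regressors solve a system with $s_1$ terms per equation and absolute feedback row sums at most $\rho<1$. Suppose also that conditional means and variances have a known bound, and that instruments and coefficients are polynomially bounded. Under exact sparsity, our estimator has prediction error of order

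$$\sqrt{\Big(s_2+\frac{Bs_1}{1-\rho}\Big)\frac{\log d}{T}},\tag{1.3}$$

where $B$ is the $\ell_1$-norm of the coefficients on the endogenous regressors. A sparse reduced form is the case $\rho=0$. The instruments may be collinear, nonstationary and only predetermined, and the errors need only two conditional moments. Theorem 1 also covers approximate sparsity and $\rho\ge1$. Theorem 2 shows that, in high dimensions and for $s_1\ge2$ and $1\le B\le s_2$, the joint dependence on all four parameters is optimal. We are not aware of an earlier minimax result for this problem.

There are two costs relative to [1]. We need a bound on the conditional means, or on their distance from a preliminary forecast. In addition, the first step runs over sparse subsets of variables, so it is a theoretical benchmark and not a practical substitute for the Lasso.

The construction combines several known ideas. Explaining fitted values by other fitted values goes back to Wold's fix-point method [15]. Forecasting so that a mixture of betting strategies cannot profit is defensive forecasting [16,17], which is closely related to multicalibration [18,19]. The randomized forecast follows [20,21] and is computed by projected gradient steps [22]. Heavy tails are handled as in Catoni [23], and the proof uses Maurey's sampling argument [24]. Our contribution is to show that calibration against the predictions of all equations controls the propagation of error through a simultaneous system at the optimal rate.

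Section 2 presents the estimator and the main theorem. Section 3 treats the spatial model, Section 4 gives lower bounds, and Section 5 lists open questions. All proofs are in the Appendix.

*Notation.* We write $\|\cdot\|_q$ for the $\ell_q$-norm and $\|\cdot\|_0$ for the number of non-zero entries. For $\mathbf a\in\mathbb R^T$, let $\|\mathbf a\|_T=\|\mathbf a\|_2/\sqrt T$. The vector $\boldsymbol\delta_\Omega$ keeps the entries of $\boldsymbol\delta$ in the set $\Omega$, whose complement is $\bar\Omega$. The $j$th column of $\mathbf X$ is $\mathbf X_j$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

## 2. Calibrated Two-Step Estimator

Consider an outcome $y_t$, endogenous regressors $\mathbf x_t\in\mathbb R^p$ and instruments $\mathbf z_t\in\mathbb R^L$, with $p,L\ge1$. Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ contains $\mathbf z_t$ and all observations before period $t$. The model is

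$$y_t=\mathbf x_t'\boldsymbol\beta^\star+\mathbf z_t'\boldsymbol\alpha^\star+e_t,\qquad \mathrm E[e_t|\mathcal F_t]=0,\tag{2.1}$$

$$x_{tj}=x_{tj}^\star+u_{tj},\qquad x_{tj}^\star=\mathrm E[x_{tj}|\mathcal F_t].\tag{2.2}$$

The vector $\boldsymbol\alpha^\star$ vanishes outside a known set $J$, which indexes the exogenous regressors. We put $x_{t0}=y_t$ and use (2.2) for $j=0$ as well. The matrices $\mathbf X^\star$ and $\hat{\mathbf X}$ contain columns $1,\dots,p$ only. As in [1], the target is $\mathbf y^\star=\mathbf X^\star\boldsymbol\beta^\star+\mathbf Z\boldsymbol\alpha^\star$.

**Assumption 2.1.** *There are a known $\sigma>0$ and a known integer $d\ge\max(T,p+L+1)$ such that, almost surely and for every $t$:*

*(a) $\mathrm E[u_{tj}^2|\mathcal F_t]\le\sigma^2$ for $j=0,\dots,p$.*

*(b) $(x_{t0}^\star,\dots,x_{tp}^\star)$ lies in an observed, $\mathcal F_t$-measurable cube $\mathcal C_t$, which is a product of closed intervals of length $\sigma$.*

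*(c) The entries of $\mathbf z_t$ and of all points of $\mathcal C_t$ are at most $\sigma d$ in absolute value.*

For bounded conditional means, the cube can be centred at zero. Otherwise it can be centred at any preliminary forecast whose distance from the conditional mean is bounded. Since $d$ enters the rates through $\log d$, any polynomial bound in (c) is as good as the stated one.

If the assumption fails with some probability, that probability is added to the failure probabilities below. In particular, sub-Gaussian conditional means are covered with $\sigma\asymp\sqrt{\log d}$, at the cost of this factor in the rates.

### 2.1. First-Step Estimation

We allow each optimal instrument to depend on the other optimal instruments.

**Assumption 2.2.** *There are a $p\times p$ matrix $\mathbf W$ with rows $\mathbf w_j'$, zero diagonal and $\mathbf I-\mathbf W$ invertible, and vectors $\boldsymbol\gamma_j$, such that for $j=1,\dots,p$*

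$$\mathbf X_j^\star=\mathbf X^\star\mathbf w_j+\mathbf Z\boldsymbol\gamma_j+\mathbf a_j,\qquad \|\mathbf w_j\|_0+\|\boldsymbol\gamma_j\|_0\le s_1,\qquad \|\mathbf a_j\|_T\le A_1 .$$

*All coefficients are at most $d$ in absolute value.*

Let $\rho=\max_j\|\mathbf w_j\|_1$. The first-step sparsity assumption of [1] corresponds to $\mathbf W=\mathbf 0$ and $A_1\lesssim\sqrt{s_1/T}$. The representation need not be unique, and the estimator makes no use of it.

To define the first step, divide all variables by $\sigma$ and choose an integer $1\le\bar k\le d$. The choice $\bar k=d$ is always allowed; smaller values save computation. Let $\Phi$ be the set of non-zero vectors in $\mathbb R^{p+1+L}$ that have at most $\bar k$ non-zero entries, all in $d^{-3}\mathbb Z\cap[-d^3,d^3]$.

For a candidate prediction $\boldsymbol\mu\in\mathbb R^{p+1}$, let $f_{t\boldsymbol\phi}(\boldsymbol\mu)$ be the projection of the number $(\boldsymbol\mu',\mathbf z_t')\boldsymbol\phi$ onto $[-\frac12,\frac12]$. Finally, let $g(x)=x+\sqrt{1+x^2}$.

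**Algorithm 1.** *Set $q_1(j,\boldsymbol\phi)=d^{-10\|\boldsymbol\phi\|_0}$ for $j=0,\dots,p$ and $\boldsymbol\phi\in\Phi$. For $t=1,\dots,T$:*

1. *Let $Q_t=\sum_{j,\boldsymbol\phi}q_t(j,\boldsymbol\phi)$, and let $\mathbf S_t(\boldsymbol\mu)$ have entries $S_{tj}(\boldsymbol\mu)=Q_t^{-1}\sum_{\boldsymbol\phi}q_t(j,\boldsymbol\phi)f_{t\boldsymbol\phi}(\boldsymbol\mu)$.*
2. *Let $\boldsymbol\mu^1$ be the centre of $\mathcal C_t$, and let $\boldsymbol\mu^{i+1}$ be the Euclidean projection of $\boldsymbol\mu^i+\mathbf S_t(\boldsymbol\mu^i)/T$ onto $\mathcal C_t$. Using independent randomness, draw $\hat{\boldsymbol\mu}_t=(\hat x_{t0},\dots,\hat x_{tp})'$ uniformly from the first $dT^2$ iterates.*
3. *Observe $y_t$ and $\mathbf x_t$. With $f=f_{t\boldsymbol\phi}(\hat{\boldsymbol\mu}_t)$, set*
$$q_{t+1}(j,\boldsymbol\phi)=q_t(j,\boldsymbol\phi)\,\frac{g\big(f\cdot(x_{tj}-\hat x_{tj})\big)}{1+2f^2}.$$

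Each pair $(j,\boldsymbol\phi)$ is a bet that the prediction error for variable $j$ is correlated with a sparse combination of instruments and predictions. Step 2 ensures that the bets together have almost no expected gain.

Returning to the original units, write $\hat{\mathbf y}=\hat{\mathbf X}_0$ and $\mathbf H=(\hat{\mathbf y},\hat{\mathbf X},\mathbf Z)$. Let $\boldsymbol\Delta$ have columns $\boldsymbol\Delta_j=\mathbf X_j^\star-\hat{\mathbf X}_j$ for $j=0,\dots,p$, and define

$$\tau=17\sigma\sqrt{\log(d)/T}.$$

**Lemma 1.** *Under Assumption 2.1, with probability at least $1-7/d^2$,*

$$\|\boldsymbol\Delta\mathbf v\|_T^2\le\|\boldsymbol\Delta\mathbf v-\mathbf H\boldsymbol\phi\|_T^2+b^2\tau^2\|\boldsymbol\phi\|_0\tag{2.3}$$

*holds simultaneously for all $b\ge1$, all $\mathbf v$ with $\|\mathbf v\|_1\le b$, and all real vectors $\boldsymbol\phi$ with $\|\boldsymbol\phi\|_0\le\bar k$ and $\|\boldsymbol\phi\|_\infty\le d^3$.*

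Thus no sparse regression on the instruments and the predictions can explain much of the prediction errors. This property takes over the role that orthogonality of residuals and fitted values plays in two-stage least squares.

### 2.2. Second-Step Estimation

**Assumption 2.3.** *There are $\boldsymbol\beta^0$ and $\boldsymbol\alpha^0$, the latter supported on $J$, such that*

$$\mathbf y^\star=\mathbf X^\star\boldsymbol\beta^0+\mathbf Z\boldsymbol\alpha^0+\mathbf a_0,\qquad\|\boldsymbol\beta^0\|_0+\|\boldsymbol\alpha^0\|_0\le s_2,\qquad\|\mathbf a_0\|_T\le A_2.$$

*The entries of $\boldsymbol\beta^0$, $\boldsymbol\alpha^0$ and $\mathbf m=(\mathbf I-\mathbf W')^{-1}\boldsymbol\beta^0$ are at most $d$ in absolute value.*

We take $s_1,s_2\ge1$ and write $B=\|\boldsymbol\beta^0\|_1$. The multiplier $m_l$ is the total effect on the outcome of a unit shock to first-step equation $l$. We define the effective number of first-step equations as

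$$N=\sum_{l=1}^p\min\{1,(1+\rho)|m_l|\}.\tag{2.4}$$

If $\rho<1$, the Neumann series gives $\|\mathbf m\|_1\le B/(1-\rho)$, so $N\le2B/(1-\rho)$. If $\mathbf W=\mathbf 0$, then $N\le\min(B,s_2)$.

Our estimator of $\mathbf y^\star$ is $\hat{\mathbf y}$. To estimate the coefficients, let $\hat{\mathbf G}$ consist of $\hat{\mathbf X}$ and the columns of $\mathbf Z$ in $J$. Let $\boldsymbol\theta^0$ collect the corresponding entries of $\boldsymbol\beta^0$ and $\boldsymbol\alpha^0$, and let $\Omega$ be its support. The second step is the Lasso

$$\hat{\boldsymbol\theta}\in\arg\min_{\boldsymbol\theta}\ \|\hat{\mathbf y}-\hat{\mathbf G}\boldsymbol\theta\|_T^2+\lambda\|\boldsymbol\theta\|_1.\tag{2.5}$$

Coefficients cannot be estimated without identification. For them we use the restricted eigenvalue [25] in the form adopted in [1]:

$$\kappa(\mathbf G)=\inf\Big\{\sqrt{s_2}\,\|\mathbf G\boldsymbol\delta\|_T/\|\boldsymbol\delta_\Omega\|_1:\ \boldsymbol\delta\ne\mathbf 0,\ \|\boldsymbol\delta_{\bar\Omega}\|_1\le3\|\boldsymbol\delta_\Omega\|_1\Big\}.$$

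**Theorem 1.** *Under Assumptions 2.1–2.3, the following statements hold with probability at least $1-7/d^2$.*

*(a) If $\bar k=d$, then*

$$\|\hat{\mathbf y}-\mathbf y^\star\|_T^2\le\{s_2+1+3(s_1+1)N\}\tau^2+(A_2+\|\mathbf m\|_1A_1)^2+4NA_1^2.$$

*(b) If $\rho<1$ and $\bar k>s_1$, then*

$$\epsilon^2:=\max_{1\le j\le p}\|\hat{\mathbf X}_j-\mathbf X_j^\star\|_T^2\le\frac{(s_1+1)\tau^2}{1-\rho}+\frac{A_1^2}{(1-\rho)^2}.$$

*(c) If $\bar k>s_2$ and $\kappa(\hat{\mathbf G})>0$, then for every $\lambda>0$*

$$\|\hat{\mathbf G}(\hat{\boldsymbol\theta}-\boldsymbol\theta^0)\|_T^2+2\lambda\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|_1\le32A_2^2+16(1+B)^2(s_2+1)\tau^2+\frac{9\lambda^2s_2}{\kappa(\hat{\mathbf G})^2}.$$

Part (a) gives (1.3) when $A_1=A_2=0$, $\rho<1$ and $\sigma$ is constant.

For comparison with [1], take $\sigma$ constant, $\mathbf W=\mathbf 0$, $A_1\lesssim\sqrt{s_1/T}$ and $A_2\lesssim\sqrt{s_2/T}$. Then

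$$\|\hat{\mathbf y}-\mathbf y^\star\|_T\lesssim\sqrt{\frac{\{s_2+s_1\min(B,s_2)\}\log d}{T}}+B\sqrt{\frac{s_1}{T}}.$$

The assumptions of [1] imply $B\lesssim s_2^{3/2}$. The bound therefore improves (1.1) by a factor of order at least $\sqrt{s_2}$, while dropping both eigenvalue conditions and the rank condition. For bounded $B$, the factor $s_2^2\sqrt{s_1}$ becomes $\sqrt{s_1+s_2}$.

If, in addition, $\kappa(\hat{\mathbf G})$ is bounded away from zero and $\lambda\asymp(1+B)\tau$, parts (b) and (c) give

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta^0\|_1\lesssim(1+B)s_2\sqrt{\frac{\log d}T},\qquad\|\hat{\mathbf G}\hat{\boldsymbol\theta}-\mathbf y^\star\|_T\lesssim(1+B)\sqrt{\frac{(s_1+s_2)\log d}{T}}.$$

The second bound uses $\|\hat{\mathbf G}\boldsymbol\theta^0-\mathbf y^\star\|_T\le B\epsilon+A_2$. The first does not involve $s_1$, and both sparsity levels may grow with $T$. If $\mathbf G^\star$ denotes $\hat{\mathbf G}$ with $\mathbf X^\star$ in place of $\hat{\mathbf X}$, the triangle inequality gives $\kappa(\hat{\mathbf G})\ge\kappa(\mathbf G^\star)-4\sqrt{s_2}\,\epsilon$. The eigenvalue condition can thus be checked on the optimal instruments when $\sqrt{s_2}\,\epsilon$ is small.

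Algorithm 1 takes $d^{O(\bar k)}$ arithmetic operations. Parts (b) and (c) therefore apply to a polynomial-time estimator when $s_1$ and $s_2$ are bounded by a known constant.

## 3. The Spatial Autoregressive Model

### 3.1. Calibrated Two-Step Estimation

In (1.2), let $\mathbf z_t$ collect the exogenous and predetermined variables of all units, possibly including lagged outcomes. Assume $\mathrm E[e_{it}|\mathcal F_t]=0$. Conditional expectations then satisfy $\mathbf y_i^\star=\sum_{j\ne i}w_{ij}\mathbf y_j^\star+\mathbf Z\boldsymbol\gamma_i$. Assumption 2.2 thus concerns the weights matrix itself and not its reduced form.

**Assumption 3.1.** *Assumptions 2.1 and 2.2 hold for $x_{ti}=y_{it}$, $i=1,\dots,n$, and $x_{t0}=0$, with sparsity level $s$, approximation error $A$ and $\rho<1$. Each $\boldsymbol\gamma_i$ is supported on a known set $J_i$, which may contain all instruments.*

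Let $\hat{\boldsymbol\theta}_i$ solve (2.5) with response $\hat{\mathbf y}_i$ and $\lambda=\tau$. The regressors are the predictions for the other units and the instruments in $J_i$. Let $\boldsymbol\theta_i^0$ be the corresponding coefficients in Assumption 2.2, and let $\kappa_i$ be the restricted eigenvalue of this regression, with $s$ in place of $s_2$.

**Corollary 1.** *Suppose Assumption 3.1 holds and $\bar k>s$. With probability at least $1-7/d^2$, for all $i$,*

$$\|\hat{\mathbf y}_i-\mathbf y_i^\star\|_T^2\le\frac{(s+1)\tau^2}{1-\rho}+\frac{A^2}{(1-\rho)^2},$$

*and, whenever $\kappa_i>0$,*

$$\|\hat{\boldsymbol\theta}_i-\boldsymbol\theta_i^0\|_1\le\Big\{32(s+1)+\frac{5s}{\kappa_i^2}\Big\}\tau+\frac{16A^2}{\tau}.$$

Corollary 1 of [1] keeps $n$ and $s$ fixed and assumes an approximately sparse reduced form. Neither restriction is needed here. The first bound also holds when units have no regressor of their own and the weights are unidentified. Note that $\sigma$ measures the scale of the outcomes, not of the structural shocks.

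### 3.2. Comparison with the Two-Step Lasso

A better analysis of the two-step Lasso could not deliver Corollary 1. Let $T$ be a power of two, and arrange $n=T-1$ units in a complete binary tree with root 1. Each unit that is not a leaf puts weight $\rho/2$ on each child, where $\rho\in(0,1)$ is fixed. Unit $i$ has one regressor $\mathbf Z_i$ with coefficient one. These regressors are distinct columns of a Hadamard matrix, and the $e_{it}$ are independent standard normal.

Corollary 1 applies with $s=3$, $A=0$ and $\sigma=2/(1-\rho)$. It gives prediction error of order $\eta:=\sqrt{\log(T)/T}$.

The first step of the two-step Lasso minimizes $\|\mathbf y_j-\mathbf Z\boldsymbol\pi\|_T^2+2\sum_l\lambda_{jl}|\pi_l|$ and has fitted values $\tilde{\mathbf y}_j$. For the root, the second step minimizes

$$\Big\|\mathbf y_1-\sum_{j\ne1}w_j\tilde{\mathbf y}_j-\gamma\mathbf Z_1\Big\|_T^2+2\sum_{j\ne1}\lambda_j|w_j|+2\lambda_1|\gamma|,\qquad\lambda_1\ge0.$$

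Write $\mathbf u_j=\mathbf y_j-\mathbf y_j^\star$. As in the analysis of [1], we consider penalties of order $\eta$ that dominate the scores. For constants $c_0>1$ and $0<c_1\le c_2$, all $\lambda_{jl}$ and all $\lambda_j$ with $j\ne1$ satisfy

$$\lambda_{jl},\lambda_j\in[c_1\eta,c_2\eta],\qquad\lambda_{jl}\ge c_0|\mathbf Z_l'\mathbf u_j|/T,\qquad\lambda_j\ge c_0|\tilde{\mathbf y}_j'\mathbf u_1|/T.\tag{3.1}$$

**Proposition 1.** *Let $\nu=\log2/\log(2/\rho)\in(0,1)$. In this model, for large $T$ and on the event (3.1), the fitted values of the two-step Lasso for the root have $\|\cdot\|_T$-distance at least $c\,\eta^{1-\nu^2/4}$ from $\mathbf y_1^\star$. The constant $c>0$ depends only on $\rho,c_0,c_1,c_2$. The score conditions in (3.1) hold with probability tending to one if all penalties equal a sufficiently large constant times $\eta$.*

The two-step Lasso thus loses a power of $T$, even with orthogonal regressors and two neighbours per unit.

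## 4. Minimax Lower Bounds

Let $L=2p$, $|J|=p$, $\sigma=1$ and $d=\max(T,3p+1)$, with all cubes centred at zero. Fix $s_1\ge2$, $1\le B\le s_2$ and $0\le\rho<1$. Let $\mathcal P$ be the class of models that satisfy Assumptions 2.1–2.3 with $A_1=A_2=0$, $\max_j\|\mathbf w_j\|_1\le\rho$ and $\|\boldsymbol\beta^0\|_1\le B$. Put

$$s_*=s_2+Bs_1/(1-\rho).$$

**Theorem 2.** *Suppose $s_*\le\sqrt p$. There is an absolute constant $c>0$ such that the following hold for every estimator $\tilde{\mathbf y}$, which may be randomized and may use the whole sample.*

*(a) In some model in $\mathcal P$, with probability at least $1/6$,*

$$\|\tilde{\mathbf y}-\mathbf y^\star\|_T^2\ge c\min\{1,\ s_*\log(p)/T\}.$$

*(b) Fix any $\mathbf W$ with zero diagonal, maximal absolute row sum $\rho$ and at most $s_1/2$ non-zero entries per row. Fix any $s_2$-sparse $\boldsymbol\beta^0$ with $\|\boldsymbol\beta^0\|_1\le B$ and $N\ge4$. In some model in $\mathcal P$ with this $\mathbf W$ and $\boldsymbol\beta^0$, with probability at least $1/6$,*

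$$\|\tilde{\mathbf y}-\mathbf y^\star\|_T^2\ge c(1-\rho)^2\min\{1,\ s_1N\log(p)/T\}.$$

The loss of $\hat{\mathbf y}$ never exceeds one. When $\log T\lesssim\log p$, Theorems 1(a) and 2(a) therefore show that the minimax squared rate over $\mathcal P$ is

$$\min\Big\{1,\ \Big(s_2+\frac{Bs_1}{1-\rho}\Big)\frac{\log p}{T}\Big\}.$$

For $\rho$ bounded away from one, part (b) shows that the term $s_1N$ is needed for each such network, even if $\mathbf W$ and $\boldsymbol\beta^0$ are known. The least favourable models use specially chosen instruments and heteroskedastic errors that are correlated across equations. Smaller classes may admit faster rates.

## 5. Conclusions

With bounded conditional means and variances, the prediction rate is governed by the sparsity of the structural equations and by their multipliers. A sparse reduced form, restricted eigenvalues, a rank condition and independent observations are all unnecessary for prediction. Identification is needed only when the coefficients are of interest.

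Three questions remain. We do not know whether the sharp dependence on $\rho$ and $B$ survives for arbitrary unbounded conditional means. The estimator requires $\sigma$, and a data-driven choice would be useful. Finally, a fast version of Algorithm 1 for growing sparsity levels, presumably under conditions on the instruments, would be needed for applied work.

## A. Appendix

### A.1. Proofs of Lemma 1, Theorem 1 and Corollary 1

*Setting.* By rescaling, take $\sigma=1$. Let $\boldsymbol\mu_t^\star=(x^\star_{t0},\dots,x^\star_{tp})'$. Both $\boldsymbol\mu_t^\star$ and $\hat{\boldsymbol\mu}_t$ lie in $\mathcal C_t$, so $|\Delta_{tj}|\le1$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the random draws before period $t$. Let $\mathrm E_t$ denote expectation given $\mathcal G_t$ and the draw of period $t$. The draws are independent of the data process, so $\mathrm E_tu_{tj}=0$ and $\mathrm E_tu_{tj}^2\le1$.

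*One update.* The function $g$ is positive, with $g(x)\le1+x+x^2/2$ and $1/g(x)=g(-x)$. Fix $(j,\boldsymbol\phi)$ and write $f_t=f_{t\boldsymbol\phi}(\hat{\boldsymbol\mu}_t)$ and $q_t=q_t(j,\boldsymbol\phi)$. The residual $x_{tj}-\hat x_{tj}$ has conditional mean $\Delta_{tj}$ and conditional second moment at most 2. Since $|f_t\Delta_{tj}|\le1/2$,

$$\mathrm E_t\frac{q_{t+1}}{q_t}\le\frac{1+f_t\Delta_{tj}+f_t^2}{1+2f_t^2}\le1+f_t\Delta_{tj},\tag{A.1}$$

$$\mathrm E_t\frac{q_t}{q_{t+1}}\le(1+2f_t^2)(1-f_t\Delta_{tj}+f_t^2)\le\exp(3f_t^2-f_t\Delta_{tj}).\tag{A.2}$$

*Total weight.* At most $d\cdot d^k(2d^6)^k\le(2d^8)^k$ pairs $(j,\boldsymbol\phi)$ have $\|\boldsymbol\phi\|_0=k$. As $d\ge3$, it follows that $Q_1\le\sum_{k\ge1}(2/d^2)^k\le3/d^2$.

We have $\|\mathbf S_t(\boldsymbol\mu)\|_2\le\|\mathbf S_t(\boldsymbol\mu)\|_1\le1/2$, and projection onto $\mathcal C_t$ does not increase the distance to $\boldsymbol\mu_t^\star$. Hence

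$$\|\boldsymbol\mu^{i+1}-\boldsymbol\mu_t^\star\|_2^2\le\|\boldsymbol\mu^{i}-\boldsymbol\mu_t^\star\|_2^2-\frac2T\mathbf S_t(\boldsymbol\mu^i)'(\boldsymbol\mu_t^\star-\boldsymbol\mu^i)+\frac1{4T^2}.$$

Summing over $i\le dT^2$ and using $\|\boldsymbol\mu^1-\boldsymbol\mu_t^\star\|_2^2\le d/4$ gives

$$\mathrm E\big[\mathbf S_t(\hat{\boldsymbol\mu}_t)'(\boldsymbol\mu_t^\star-\hat{\boldsymbol\mu}_t)\,\big|\,\mathcal G_t\big]\le\frac1{4T}.$$

By (A.1), $\mathrm E[Q_{t+1}|\mathcal G_t]\le\{1+1/(4T)\}Q_t$. Therefore $\mathrm EQ_{T+1}\le3e^{1/4}/d^2\le4/d^2$, and $Q_{T+1}\le1$ with probability at least $1-4/d^2$.

*Calibration.* Define $R(j,\boldsymbol\phi)=\sum_{t}(f_t\Delta_{tj}-3f_t^2)$. By (A.2), $(q_1/q_{T+1})e^{R(j,\boldsymbol\phi)}$ is the terminal value of a non-negative supermartingale that starts at one. Thus

$$\mathrm E\sum_{j,\boldsymbol\phi}\frac{q_1(j,\boldsymbol\phi)^2}{q_{T+1}(j,\boldsymbol\phi)}e^{R(j,\boldsymbol\phi)}\le Q_1\le\frac3{d^2}.$$

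With probability at least $1-7/d^2$, both this sum and $Q_{T+1}$ are at most one. On that event, $e^{R}\le q_{T+1}/q_1^2\le q_1^{-2}$ for every pair, that is, $R(j,\boldsymbol\phi)\le20\|\boldsymbol\phi\|_0\log d$. The rest of the proof is deterministic on this event.

The validity of Assumption 2.1 in period $t$ is $\mathcal F_t$-measurable. Stopping the processes before its first violation proves the remark that follows the assumption.

*Rounding.* Let $\boldsymbol\phi$ be a real vector with $k\le\bar k$ non-zero entries and $\|\boldsymbol\phi\|_\infty\le d^3$. Rounding its entries towards zero to the grid changes each $f_t$ by at most $k/d^2$. The map $f\mapsto f\Delta_{tj}-3f^2$ is 4-Lipschitz on $[-\frac12,\frac12]$, so $R$ changes by at most $4k/d\le2k\log d$. If the rounded vector is zero, its value of $R$ is zero. Applying the resulting bound to both $\boldsymbol\phi$ and $-\boldsymbol\phi$ yields

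$$|\mathbf f'\boldsymbol\Delta_j|\le3\|\mathbf f\|_2^2+22k\log d\quad\text{for all }j,\qquad\mathbf f=(f_1,\dots,f_T)'.\tag{A.3}$$

*Proof of Lemma 1.* Let $\mathbf r=\boldsymbol\Delta\mathbf v/b$, so that $|r_t|\le1$, and let $\mathbf f$ correspond to $\boldsymbol\phi/(6b)$. Because $\|\mathbf v/b\|_1\le1$, (A.3) gives

$$\|\mathbf r\|_2^2-\|\mathbf r-6\mathbf f\|_2^2=12(\mathbf f'\mathbf r-3\|\mathbf f\|_2^2)\le264\|\boldsymbol\phi\|_0\log d.$$

The number $6f_t$ is the projection of $(\mathbf H\boldsymbol\phi)_t/b$ onto $[-3,3]$, an interval that contains $r_t$. Hence $\|\mathbf r-6\mathbf f\|_2\le\|\mathbf r-\mathbf H\boldsymbol\phi/b\|_2$. Multiplying by $b^2/T$ proves (2.3), since $264<17^2$.

*The predictions nearly solve every equation.* Put $\mathbf w_0=\boldsymbol\beta^0$ and $\boldsymbol\gamma_0=\boldsymbol\alpha^0$. For $l=0,\dots,p$, define

$$\mathbf D_l=\hat{\mathbf X}\mathbf w_l+\mathbf Z\boldsymbol\gamma_l-\hat{\mathbf X}_l=\mathbf H\boldsymbol\phi_l.$$

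Here $\|\boldsymbol\phi_l\|_\infty\le d$ and $\|\boldsymbol\phi_l\|_0\le k_l$, where $k_0=s_2+1$ and $k_l=s_1+1$ for $l\ge1$. Assumptions 2.2 and 2.3 imply

$$\boldsymbol\Delta_l-\sum_{j=1}^pw_{lj}\boldsymbol\Delta_j=\mathbf D_l+\mathbf a_l.\tag{A.4}$$

If $k_l\le\bar k$, apply (2.3) to the left-hand side with $\boldsymbol\phi=\boldsymbol\phi_l$. This gives $\|\mathbf D_l+\mathbf a_l\|_T^2\le\|\mathbf a_l\|_T^2+(1+\|\mathbf w_l\|_1)^2k_l\tau^2$, and so

$$\|\mathbf D_l\|_T^2\le4\|\mathbf a_l\|_T^2+2(1+\|\mathbf w_l\|_1)^2k_l\tau^2.\tag{A.5}$$

*Part (a).* Since $(\mathbf I-\mathbf W')\mathbf m=\boldsymbol\beta^0$, the identities (A.4) combine to

$$\boldsymbol\Delta_0=\mathbf D_0+\sum_{l=1}^pm_l\mathbf D_l+\bar{\mathbf a},\qquad\bar{\mathbf a}=\mathbf a_0+\sum_{l=1}^pm_l\mathbf a_l.$$

We sparsify this sum at random, holding the data fixed. Let $\pi_l=\min\{1,(1+\rho)|m_l|\}$. Independently over $l$, let $\tilde m_l=m_l/\pi_l$ with probability $\pi_l$, and let $\tilde m_l=0$ otherwise. Write $\tilde{\mathrm E}$ for the corresponding expectation and put $\boldsymbol\phi=\boldsymbol\phi_0+\sum_l\tilde m_l\boldsymbol\phi_l$.

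As $|\tilde m_l|\le\max(1,|m_l|)\le d$, we have $\|\boldsymbol\phi\|_\infty\le d+pd^2\le d^3$. Also, $\tilde{\mathrm E}\|\boldsymbol\phi\|_0\le s_2+1+(s_1+1)N$.

The variable $\tilde m_l$ has mean $m_l$. Its variance is zero if $\pi_l\in\{0,1\}$, and otherwise at most $m_l^2/\pi_l=\pi_l/(1+\rho)^2$. By independence and (A.5),

$$\tilde{\mathrm E}\|\boldsymbol\Delta_0-\mathbf H\boldsymbol\phi\|_T^2=\|\bar{\mathbf a}\|_T^2+\sum_{l=1}^p\operatorname{Var}(\tilde m_l)\|\mathbf D_l\|_T^2\le\|\bar{\mathbf a}\|_T^2+N\{4A_1^2+2(s_1+1)\tau^2\}.$$

Since $\bar k=d$, inequality (2.3) with $\boldsymbol\Delta\mathbf v=\boldsymbol\Delta_0$ and $b=1$ holds for every realization of $\boldsymbol\phi$. Taking its expectation and using $\|\bar{\mathbf a}\|_T\le A_2+\|\mathbf m\|_1A_1$ proves (a).

*Part (b).* Apply (2.3) to $\boldsymbol\Delta_l$, $l\ge1$, with $b=1$ and $\boldsymbol\phi=\boldsymbol\phi_l$. By (A.4), $\|\boldsymbol\Delta_l-\mathbf D_l\|_T\le\rho\epsilon+A_1$. Maximizing over $l$ and using convexity of the square,

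$$\epsilon^2\le(\rho\epsilon+A_1)^2+(s_1+1)\tau^2\le\rho\epsilon^2+\frac{A_1^2}{1-\rho}+(s_1+1)\tau^2.$$

Rearranging proves (b).

*Part (c).* Let $\boldsymbol\delta=\hat{\boldsymbol\theta}-\boldsymbol\theta^0$, $h=\|\hat{\mathbf G}\boldsymbol\delta\|_T$ and $\zeta=\|\hat{\mathbf y}-\hat{\mathbf G}\boldsymbol\theta^0\|_T=\|\mathbf D_0\|_T$. Optimality in (2.5) gives

$$\|\hat{\mathbf y}-\hat{\mathbf G}\hat{\boldsymbol\theta}\|_T^2+\lambda\|\boldsymbol\delta_{\bar\Omega}\|_1\le\zeta^2+\lambda\|\boldsymbol\delta_\Omega\|_1.$$

Since $h^2\le2\|\hat{\mathbf y}-\hat{\mathbf G}\hat{\boldsymbol\theta}\|_T^2+2\zeta^2$, it follows that

$$h^2+\lambda\|\boldsymbol\delta\|_1\le4\zeta^2+\lambda(3\|\boldsymbol\delta_\Omega\|_1-\|\boldsymbol\delta_{\bar\Omega}\|_1).$$

Write $\kappa=\kappa(\hat{\mathbf G})$. Either the last term is non-positive, or $\boldsymbol\delta$ lies in the cone that defines $\kappa$. In both cases the term is at most $3\lambda\sqrt{s_2}\,h/\kappa\le h^2/2+9\lambda^2s_2/(2\kappa^2)$. Hence

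$$h^2+2\lambda\|\boldsymbol\delta\|_1\le8\zeta^2+9\lambda^2s_2/\kappa^2,$$

and (A.5) with $l=0$ proves (c).

*Corollary 1.* The first bound is part (b). For the second, repeat the proof of (c) with $\mathbf D_i$ in place of $\mathbf D_0$, using $\|\mathbf w_i\|_1\le1$ and $\lambda=\tau$. The event of Lemma 1 is the same for all $i$. ∎

### A.2. Proof of Proposition 1

*First step.* We have $\mathbf Z'\mathbf Z/T=\mathbf I$ and $\mathbf y_j^\star=\mathbf Z\boldsymbol\pi_j$. Here $\pi_{jl}=(\rho/2)^r=2^{-r/\nu}$ if $l$ is a descendant of $j$ at distance $r\ge0$, and $\pi_{jl}=0$ otherwise. The first-step Lasso is soft thresholding. On (3.1), it equals $\tilde\pi_{jl}=(\pi_{jl}+\mathbf Z_l'\mathbf u_j/T-\lambda_{jl})_+$.

Thus $0\le\pi_{jl}-\tilde\pi_{jl}\le\min(\pi_{jl},2c_2\eta)$, and $\tilde\pi_{jl}=0$ unless $\pi_{jl}>(1-1/c_0)c_1\eta$. There are at most $2^r$ descendants at distance $r$, so

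$$\|\tilde{\boldsymbol\pi}_j\|_0\lesssim\eta^{-\nu},\qquad\|\tilde{\mathbf y}_j-\mathbf y_j^\star\|_T^2\lesssim\sum_{r\ge0}2^r\min(2^{-2r/\nu},\eta^2)\lesssim\eta^{2-\nu}.\tag{A.6}$$

Let $k=\lceil\eta^{-\nu^2/2}\rceil$. The rows of $\mathbf W$ have disjoint supports, so its spectral norm is $\rho/\sqrt2$. The matrix $(\mathbf y_1^\star,\dots,\mathbf y_n^\star)/\sqrt T$ therefore has spectral norm at most $(1-\rho/\sqrt2)^{-1}$. By (A.6) and $k\eta^{2-\nu}\lesssim1$, any $k$ of the columns $\tilde{\mathbf y}_j/\sqrt T$ also form a matrix of bounded spectral norm.

*Second step.* Let $\mathbf h$ be the second-step fitted values minus $\mathbf y_1^\star$. Suppose first that at least $k$ weights are non-zero. For each of them, the first-order condition is $|\tilde{\mathbf y}_j'(\mathbf u_1-\mathbf h)|/T=\lambda_j$. By (3.1), $|\tilde{\mathbf y}_j'\mathbf h|/T\ge(1-1/c_0)c_1\eta$. Summing the squares over $k$ such indices and using the spectral norm bound gives

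$$\|\mathbf h\|_T^2\gtrsim k\eta^2\ge\eta^{2-\nu^2/2}.$$

Suppose instead that fewer than $k$ weights are non-zero. By (A.6), the fit uses at most $K$ columns of $\mathbf Z$, for some $K\asymp\eta^{-\nu-\nu^2/2}$. Choose $r$ with $2K\le2^r<4K$. Level $r$ of the tree exists for large $T$, because $K\lesssim T^{3/4}$. The fit omits at least half of the regressors on that level, so

$$\|\mathbf h\|_T^2\ge2^{r-1}2^{-2r/\nu}\gtrsim K^{1-2/\nu}\asymp\eta^{2-\nu^2/2}.$$

*The score conditions.* Each $\mathbf Z_l'\mathbf u_j/T$ is centred Gaussian with variance at most $(1-\rho)^{-2}/T$. With probability tending to one, all of them are at most $3\eta/(1-\rho)$ in absolute value. For a large common penalty, the first score condition then holds, and $\|\tilde{\boldsymbol\pi}_j\|_1\le\|\boldsymbol\pi_j\|_1\le1/(1-\rho)$. Hence $|\tilde{\mathbf y}_j'\mathbf u_1|/T\le3\eta/(1-\rho)^2$, which gives the second condition. ∎

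### A.3. Proof of Theorem 2

*Construction.* We use Assouad's hypercube method [26]. Since $s_*\ge3$, we have $p\ge9$, and $\ell=\lfloor\frac12\log_2p\rfloor$ satisfies $\ell\ge\frac14\log p$. Take $K\le\sqrt p$ consecutive blocks of $\ell$ periods, cut off at $T$. They cover $T_0=\min(T,K\ell)$ periods, and all variables are zero afterwards.

Give each block $2^\ell$ instruments from outside $J$. They vanish off the block and run through all patterns of $\pm\frac12$ on it. This uses at most $p$ instruments, and the others are zero.

Fix $\mathbf W$ and $\boldsymbol\beta^\star=\boldsymbol\beta^0$, set $\boldsymbol\alpha^\star=\mathbf 0$ and $e_t=0$, and let $\mathbf M=(\mathbf I-\mathbf W)^{-1}$. Attach to block $k$ a vector $\mathbf v_k\in\mathbb R^p$ such that, for a common $a>0$,

$$\|\mathbf v_k\|_\infty\le1,\qquad\|\mathbf M\mathbf v_k\|_\infty\le1,\qquad a\le\mathbf m'\mathbf v_k\le1.\tag{A.7}$$

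Given $\boldsymbol\omega\in\{-1,1\}^{T_0}$, select in each block an instrument that equals $\omega_t/2$ there. Give it coefficient $v_{kl}$ in first-step equation $l$. With independent standard normal $\xi_t$, set

$$\mathbf x_t=\mathbf M\mathbf v_k(\omega_t/2+\xi_t),\qquad y_t=\mathbf m'\mathbf v_k(\omega_t/2+\xi_t)\qquad\text{for $t$ in block $k$}.$$

By (A.7), this model belongs to $\mathcal P$ provided that no first-step equation has more than $s_1$ terms.

*Testing bound.* Draw $\boldsymbol\omega$ uniformly. The instruments do not depend on $\boldsymbol\omega$, and the remaining data are a fixed function of $(\omega_t/2+\xi_t)_{t\le T_0}$. Any guess of $\omega_t$, in particular the sign of $\tilde y_t$, is therefore wrong with probability at least $\mathrm P(\xi_t>1/2)>0.3$.

The fraction of wrong signs is then at least $0.15$ with probability at least $0.15/0.85>1/6$. Each wrong sign contributes at least $a^2/4$ to the sum of squared errors. Hence, for some $\boldsymbol\omega$, with probability at least $1/6$,

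$$\|\tilde{\mathbf y}-\mathbf y^\star\|_T^2\ge\frac{0.15\,a^2}{4}\min\Big\{1,\frac{K\ell}T\Big\}.\tag{A.8}$$

*Part (a).* Form $\lfloor B\rfloor$ disjoint chains of $n_0=\lfloor1/(1-\rho)\rfloor$ equations, in which each equation after the first puts weight $\rho$ on its predecessor. Let $\boldsymbol\beta^0$ equal one at the end of each chain and zero elsewhere. The entries of $\mathbf M$ lie in $[0,1]$. For every $l$ in a chain, $1\ge m_l\ge\rho^{n_0-1}\ge e^{-1}$, with $0^0=1$.

Give each such $l$ its own $s_1-1$ blocks, with $\mathbf v_k$ equal to the $l$th unit vector. Every equation has at most $s_1$ terms, and (A.7) holds with $a=e^{-1}$. The number of blocks is

$$K=\lfloor B\rfloor n_0(s_1-1)\in\Big[\frac{Bs_1}{8(1-\rho)},\ \sqrt p\Big].$$

For the term $s_2$, build $K=s_2$ blocks from the instruments in $J$ instead. Set $\mathbf x_t=\mathbf 0$ and $\boldsymbol\beta^\star=\mathbf 0$. Give the selected instruments coefficient one in $\boldsymbol\alpha^\star$, and let $e_t=\xi_t$ for $t\le T_0$. Then $y_t=\omega_t/2+\xi_t$, and (A.8) holds with $a=1$. One of the two constructions has $K\ge s_*/16$, which proves (a).

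*Part (b).* Make each index with $|m_l|\ge1$ a group by itself. Collect the other indices greedily into groups $I$ with $1\le\sum_{l\in I}|m_l|<2$, and discard a remainder of total less than one. Since $\sum_l\min(1,|m_l|)\ge N/2$ and $N\ge4$, there are at least $(N/2-1)/2\ge N/8$ groups. There are at most $\|\mathbf m\|_1\le B/(1-\rho)$ groups.

Give each group $I$ its own $\lceil s_1/2\rceil$ blocks, with

$$v_{kl}=(1-\rho)\,\frac{\operatorname{sign}(m_l)\,\mathbf 1\{l\in I\}}{\sum_{i\in I}|m_i|}.$$

The absolute row sums of $\mathbf M$ are at most $1/(1-\rho)$, so (A.7) holds with $a=1-\rho$. The groups are disjoint, so each equation has at most $\lfloor s_1/2\rfloor+\lceil s_1/2\rceil=s_1$ terms. Finally, $s_1N/16\le K\le\sqrt p$, and (A.8) proves (b). ∎
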